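# Estimating Shared Information for a Bounded-Degree Ising Model: Largest Bonds and a Phase Transition in Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared information quantifies the dependence among several random variables and equals their secret key capacity. We study how many i.i.d. samples are needed to estimate it for an Ising model on a known connected graph with $m$ vertices and degrees at most $\Delta$, whose unknown couplings and fields are at most $\beta$ in magnitude; $\Delta\ge3$ and $\beta$ are fixed. If $(\Delta-1)\tanh\beta<1$, then on every such graph the number of samples needed for a small error $\epsilon$ is of order $\sqrt b/\epsilon+(\ln m)/\epsilon^2$, up to a factor $\sqrt{\ln m}$ in the first term. Here $b$ is the size of the largest bond, which is $1$ for a tree and of order $m$ for a square grid. If $(\Delta-1)\tanh\beta>1$, then for small fixed $\epsilon$ the number needed on the worst graph is $m^{1+o(1)}$. Thus the worst-case exponent jumps from $1/2$ to $1$ at the uniqueness threshold of the $\Delta$-regular tree. Computation is unrestricted throughout.

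## I. Introduction

Suppose that $m$ terminals observe independent and identically distributed (i.i.d.) repetitions of finite-valued random variables (rvs) $X_1,\ldots,X_m$, one rv each, and may talk over a public channel. The largest rate at which they can agree on a secret key is the *shared information* $\mathrm{SI}(X_1,\ldots,X_m)$, a minimum of normalized divergences over all partitions of the terminals. Csiszár and Narayan [1] found this expression as an upper bound, and Chan and Zheng [2] proved it tight. For its role as a multivariate form of mutual information, see [3], [4].

Bhattacharya and Narayan [5] considered estimating shared information when the probability mass function (pmf) is unknown. For a Markov chain on a tree, it equals the least mutual information across an edge [1], [5], and they analyzed an estimator that compares the edges. They left open both a converse and the treatment of graphs with cycles. Work on such graphs has concerned a known pmf [6], [7].

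Cycles create two difficulties for estimation. The dependence between two parts of the graph can be spread over many edges, each too weak to detect. Also, exponentially many partitions compete for the minimum.

We treat Ising models on arbitrary known graphs of degree at most $\Delta$, with parameters bounded by $\beta$. Their individual parameters can be learned to constant accuracy from $O(\ln m)$ samples for every fixed $\beta$ [8]. Learning the pmf in total variation takes order $m$ samples [9]. Tests of independence are studied in [10]. None of these results determines the cost of estimating shared information.

The answer turns on the condition $(\Delta-1)\tanh\beta=1$, the uniqueness threshold of the $\Delta$-regular tree. Such thresholds are known to mark the onset of *computational* hardness in approximate counting [11]–[15]; see also [16] for a computational transition in learning. Here the threshold changes the number of *samples* required by any estimator.

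We prove three results. First, below the threshold, shared information is within constant factors of the minimum cut of the graph weighted by the squared couplings. The divergence associated with any partition is a quadratic form in the crossing couplings, with a matrix that is stable under small changes of all the parameters.

Second, below the threshold and for small $\epsilon$, the sample complexity $n^*$ satisfies, on every connected graph,
$$
\frac{\sqrt b}{\epsilon}+\frac{\ln m}{\epsilon^2}\ \lesssim\ n^*\ \lesssim\ \frac{\sqrt{b\ln m}}{\epsilon}+\frac{\ln m}{\epsilon^2},
$$
where $b$ is the size of the largest bond. The estimator removes bias by sample splitting, as is customary for quadratic functionals [17]. Its analysis handles all partitions at once by Karger's method of counting cuts [18], [19].

Third, above the threshold and for small fixed $\epsilon$, some graphs require $m^{1-o(1)}$ samples, while $O(m\ln m)$ suffice on every graph. The converse uses Sly's gadgets [12], [14], [15] to embed a Hadamard code in the model. It then hides a normalizing constant by moment matching, in the spirit of [20], [21].

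Section II sets up the problem, and Section III collects properties of Ising models. The three results are proved in Sections IV, V and VI. Section VII lists what remains open.

## II. Preliminaries

Let $\mathcal G=(\mathcal M,\mathcal E)$ be a connected graph on $\mathcal M=\{1,\ldots,m\}$, $m\ge2$, with degrees at most $\Delta$, where $\Delta\ge3$. Fix $\beta>0$ and put $\tau=\tanh\beta$. Positive constants $c,C,c_0,C_1,\ldots$ depend only on $\Delta$ and $\beta$; unnumbered ones may change from line to line. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. A partition $\pi=(\pi_1,\ldots,\pi_k)$ of $\mathcal M$ always has $k=|\pi|\ge2$ atoms.

**Definition 1** (Shared information). With $X_A=(X_v,\,v\in A)$, set
$$
T_\pi=D\Big(P_{X_{\mathcal M}}\,\Big\|\,\prod_{u=1}^{|\pi|}P_{X_{\pi_u}}\Big),\qquad \mathrm{SI}=\min_\pi\frac{T_\pi}{|\pi|-1}.
$$

**Definition 2** (Ising model). Let $\Theta=[-\beta,\beta]^{\mathcal M\cup\mathcal E}$. For $x\in\{-1,1\}^m$, put $\phi_v(x)=x_v$ for $v\in\mathcal M$ and $\phi_{uv}(x)=x_ux_v$ for $uv\in\mathcal E$. The model with parameter $\theta\in\Theta$ is
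$$
P_\theta(x)=\exp\big(\langle\theta,\phi(x)\rangle-\Psi(\theta)\big),
$$
where $\Psi$ normalizes the pmf. The $\theta_v$ are *fields* and the $\theta_{uv}$ are *couplings*. Note that $\mathrm{SI}\le\ln2$.

**Definition 3** (Sample complexity). Let $n^*(\mathcal G,\beta,\epsilon)$ be the least $n$ for which some estimator, given $\mathcal G$, $\beta$ and $n$ i.i.d. copies of $X_{\mathcal M}\sim P_\theta$, is within $\epsilon$ of $\mathrm{SI}$ with probability at least $2/3$ for every $\theta\in\Theta$. Estimators may be randomized.

**Definition 4** (Bond). Let $\partial\pi$ be the set of edges joining distinct atoms of $\pi$. If $\pi$ has two atoms and both are connected, $\partial\pi$ is a *bond*. Let $b$ be the largest number of edges in a bond.

*Example 1.* A tree has $b=1$ and a cycle has $b=2$. The rungs of a ladder form a bond of size $m/2$. A square grid splits into two interlocking combs, so its $b$ is also of order $m$.

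**Lemma 1.** *Give the edges nonnegative weights. Let $W(\pi)$ be the weight of $\partial\pi$, and let $\lambda$ be its minimum over $2$-partitions. Some bond has weight $\lambda$. If $\lambda>0$, then*
$$
|\partial\pi|\le \frac{2b\,W(\pi)}{\lambda}\quad\text{for all }\pi,\qquad \sum_\pi m^{-20W(\pi)/\lambda}\le\frac1{800}.
$$

*Proof.* The first claim holds because every cut contains a bond.

Suppose that the atoms of $\pi$ have $k'$ connected components in all. Each has boundary weight at least $\lambda$, so $k'\le2W(\pi)/\lambda$. Contract the components and take a spanning tree of the resulting graph. Its $k'-1$ fundamental cuts are bonds of $\mathcal G$ and cover $\partial\pi$. This gives the first inequality.

For each integer $a\ge1$, at most $m^{2a}$ cuts have weight at most $a\lambda$ [18]. Hence
$$
s:=\sum_{\varnothing\ne A\subsetneq\mathcal M}m^{-10W(A,A^c)/\lambda}\le\sum_{a\ge1}2m^{2(a+1)-10a}<\frac1{30}.
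$$
Since $2W(\pi)=\sum_uW(\pi_u,\pi_u^c)$, the sum in the lemma is at most $\sum_{k\ge2}s^k<1/800$. ∎

We use two weightings. For $p=1,2$, let
$$
W_p(\pi)=\sum_{e\in\partial\pi}|\theta_e|^p,\qquad \lambda_p=\min_{|\pi|=2}W_p(\pi).
$$

## III. Properties of an Ising Model

The first property holds for every $\beta$.

**Lemma 2.** *For every $\theta\in\Theta$ and every $\pi$, $T_\pi\ge c\,W_2(\pi)$.*

*Proof.* Assigning the atoms to two sides at random shows that some union $A$ of atoms has $W_2(A,A^c)\ge W_2(\pi)/2$. Also, $T_\pi\ge I(X_A\wedge X_{A^c})$.

Choosing heaviest edges greedily gives an induced matching $F$ inside this cut that carries at least a fraction $1/(2\Delta^2)$ of its weight. Let $R$ be the set of unmatched vertices. Given $X_R$, the matched pairs are independent, so the chain rule yields
$$
I(X_A\wedge X_{A^c})\ge\sum_{uv\in F}I(X_u\wedge X_v\mid X_R).
$$
Given $X_R$, the pair $(X_u,X_v)$ is a two-spin model with coupling $\theta_{uv}$ and fields at most $\Delta\beta$ in magnitude. Its covariance is at least $c|\theta_{uv}|$ in magnitude. By Pinsker's inequality, its mutual information is at least $c\,\theta_{uv}^2$. ∎

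The next two properties use uniqueness. They do not require $\mathcal G$ to be connected.

**Lemma 3.** *Let $(\Delta-1)\tau<1$.*

*(i) Let $f$ be $\Psi$ or any $T_\pi$. For every $i\in\mathcal M\cup\mathcal E$ and $q\in\{1,2,3\}$,*
$$
\sum_{j_1,\ldots,j_q}\ \sup_\Theta|\partial_i\partial_{j_1}\cdots\partial_{j_q}f|\le C.
$$

*(ii) If reversing $x_v$ changes $g(x)$ by at most $d_v$ for each $v$, then for every $\theta\in\Theta$,*
$$
\ln\mathbb E\,e^{g-\mathbb Eg}\le C\sum_vd_v^2 .
$$

*Proof.* See Appendix A. ∎

## IV. Shared Information for an Ising Model

**Theorem 4.** *Let $(\Delta-1)\tau<1$. For each $\pi$, with $F=\partial\pi$, there are symmetric matrices $K_\pi(\theta)$ such that for all $\theta,\theta'\in\Theta$,*
$$
T_\pi(\theta)=\theta_F^{\top}K_\pi(\theta)\,\theta_F,\qquad\|K_\pi(\theta)\|\le C,\qquad\|K_\pi(\theta)-K_\pi(\theta')\|\le C\|\theta-\theta'\|_\infty .
$$
*Moreover, $c\lambda_2\le\mathrm{SI}\le C\lambda_2$.*

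*Proof.* Let $\theta^t$ be $\theta$ with the coordinates in $F$ multiplied by $t\in[-1,1]$. The function $t\mapsto T_\pi(\theta^t)$ is nonnegative and vanishes at $0$, so its derivative vanishes there too. Taylor's formula gives the identity with
$$
K_\pi(\theta)=\int_0^1(1-t)\,\nabla_F^2T_\pi(\theta^t)\,dt .
$$
The norm of a symmetric matrix is at most its largest absolute row sum. The two norm bounds therefore follow from Lemma 3(i) with $q=1,2$.

Applying the identity to a minimum cut gives $\mathrm{SI}\le C\lambda_2$. The other inequality follows from Lemma 2 and $W_2(\pi)\ge|\pi|\lambda_2/2$. ∎

*Remark 1.* An error $\delta$ in every parameter of $K_\pi$ changes the quadratic form only by a factor $1+O(\delta)$, however large the graph. A rough estimate of $K_\pi$ is thus enough.

## V. Estimating Shared Information below the Threshold

**Theorem 5.** *Let $(\Delta-1)\tanh\beta<1$. There is $\epsilon_0=\epsilon_0(\Delta,\beta)>0$ such that, for every connected $\mathcal G$ with degrees at most $\Delta$ and every $0<\epsilon\le\epsilon_0$,*
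$$
c\left(\frac{\sqrt b}{\epsilon}+\frac{\ln m}{\epsilon^2}\right)\le n^*(\mathcal G,\beta,\epsilon)\le C\left(\frac{\sqrt{b\ln m}}{\epsilon}+\frac{\ln m}{\epsilon^2}\right).
$$

We assume $(\Delta-1)\tau<1$ throughout this section.

### A. Preliminaries

**Lemma 6.** *There is an estimator $\hat\theta$, based on $n$ samples, such that for every $\theta\in\Theta$ and every vector $a$,*
$$
\|\mathbb E\hat\theta-\theta\|_\infty\le \frac Cn,\qquad\ln\mathbb E\,e^{\langle a,\hat\theta-\mathbb E\hat\theta\rangle}\le \frac{C\|a\|^2}{n}.
$$

*Proof.* For a vertex $v$ with neighborhood $\mathcal N(v)$,
$$
\frac12\ln\frac{P(X_v=1,\ X_{\mathcal N(v)}=x)}{P(X_v=-1,\ X_{\mathcal N(v)}=x)}=\theta_v+\sum_{w\in\mathcal N(v)}\theta_{vw}x_w .
$$
Averaging over $x$ against $1$ or $x_w$ expresses each parameter as a fixed linear combination of logarithms of such probabilities. All these probabilities are at least some $p_0(\Delta,\beta)>0$. Replace $\ln$ by a fixed smooth function on $[0,1]$ that agrees with it on $[p_0,1]$, and substitute empirical frequencies. This defines $\hat\theta$. A second-order Taylor expansion gives the bias bound.

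Reversing one spin in one sample changes at most $C$ coordinates of $\hat\theta$, each by at most $C/n$. Each coordinate depends on at most $\Delta+1$ vertices. The second claim follows from Lemma 3(ii), applied to $n$ disjoint copies of $\mathcal G$. ∎

### B. The estimator

Take three independent batches of $n$ samples. Let $\tilde\theta$ be the estimate of Lemma 6 from the first batch, clipped to $\Theta$. Let $\hat\theta',\hat\theta''$ be the unclipped estimates from the other two. Define
$$
\hat T_\pi=(\hat\theta'_{\partial\pi})^{\top}K_\pi(\tilde\theta)\,\hat\theta''_{\partial\pi},\qquad\widehat{\mathrm{SI}}=\max\Big\{0,\ \min_\pi\frac{\hat T_\pi}{|\pi|-1}\Big\}.\tag{1}
$$

*Proof of the upper bound in Theorem 5.* Put
$$
\eta=\frac{\sqrt{b\ln m}}{n}+\sqrt{\frac{\ln m}{n}},
$$
and assume $\eta\le1$. It suffices to show that $|\widehat{\mathrm{SI}}-\mathrm{SI}|\le C\eta$ with probability at least $0.9$. By Lemma 6, $\|\tilde\theta-\theta\|_\infty\le C\eta$ with probability at least $0.99$. Condition on such a first batch.

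**Step 1: One partition.** Write $F=\partial\pi$, $W=W_2(\pi)$ and $K=K_\pi(\tilde\theta)$. By Theorem 4,
$$
|\theta_F^\top K\theta_F-T_\pi|\le C\eta W.
$$
Let $\bar\theta=\mathbb E\hat\theta'_F$, $\xi'=\hat\theta'_F-\bar\theta$ and $\xi''=\hat\theta''_F-\bar\theta$. Then $\|\bar\theta-\theta_F\|\le C\sqrt{|F|}/n$, and
$$
\hat T_\pi=\bar\theta^\top K\bar\theta+\bar\theta^\top K(\xi'+\xi'')+\xi'^\top K\xi''.
$$
By Lemma 6, for any fixed $a$ we have $|\langle a,\xi'\rangle|\le C\|a\|\sqrt{t/n}$ except with probability $2e^{-t}$, and likewise for $\xi''$. A $\frac12$-net of the unit sphere gives $\|\xi''\|\le C\sqrt{(|F|+t)/n}$ except with probability $e^{-t}$. Since $\xi'$ and $\xi''$ are independent, except with probability $7e^{-t}$,
$$
|\hat T_\pi-T_\pi|\le C\left[\eta W+\frac{\sqrt{W|F|}}{n}+\frac{|F|}{n^2}+\Big(\sqrt W+\frac{\sqrt{|F|}}n\Big)\sqrt{\frac tn}+\frac{\sqrt{t(|F|+t)}}{n}\right].
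$$
Suppose that $j\ge1$ satisfies $W\le\Delta\beta^2j$ and $|F|\le2bj$. Taking $t=20j\ln m$ gives
$$
|\hat T_\pi-T_\pi|\le Cj\eta\quad\text{except with probability }7m^{-20j}.\tag{2}
$$

**Step 2: All partitions.** Suppose that $\lambda_2>0$. Since $\lambda_2\le\Delta\beta^2$, Lemma 1 allows $j=W_2(\pi)/\lambda_2$ in (2), and the failure probabilities sum to at most $7/800$. By Lemma 2, outside this event,
$$
|\hat T_\pi-T_\pi|\le\frac{C_1\eta}{\lambda_2}\,T_\pi\quad\text{for all }\pi.
$$
If $\lambda_2\ge C_1\eta$, it follows from Theorem 4 that
$$
|\widehat{\mathrm{SI}}-\mathrm{SI}|\le C_1\eta\,\mathrm{SI}/\lambda_2\le C\eta .
$$

If instead $0\le\lambda_2<C_1\eta$, apply (2) with $j=1$ to a bond of weight $\lambda_2$. For this bond $T_\pi\le C\eta$. Hence both $\mathrm{SI}$ and $\widehat{\mathrm{SI}}$ lie in $[0,C\eta]$, except with probability $7m^{-20}$. ∎

### C. Converse

*Proof of the lower bound in Theorem 5.* Consider one model and a mixture of models whose shared informations all differ from its own by at least $3\epsilon$. A successful estimator forces their $n$-sample laws to be at total variation distance at least $1/3$. This is impossible if their $\chi^2$-divergence is at most $1/4$. We give two such constructions.

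**Step 1: The bond term.** Let $F$ be a bond of size $b$. Let $\theta^0$ have zero fields, coupling $0$ on $F$ and coupling $\beta$ elsewhere. Its shared information is $0$.

The alternatives are $\theta^0+u$, where $u$ is supported on $F$ and has independent uniform entries $\pm a$, with $a^2=C_2\epsilon/b$. Every cut other than $F$ contains an edge outside $F$. Thus $\lambda_2=C_2\epsilon$ for small $\epsilon$, and $\mathrm{SI}\ge3\epsilon$ for a suitable $C_2$. For small $\epsilon$ we also have $2a\le\beta$.

With $u'$ an independent copy of $u$, we have $1+\chi^2=\mathbb E\,e^{ng(u,u')}$, where
$$
g(u,u')=\Psi(\theta^0+u+u')-\Psi(\theta^0+u)-\Psi(\theta^0+u')+\Psi(\theta^0).
$$
By Lemma 3(i), changing one sign changes $g$ by at most $Ca^2$.

For a smooth $f$, replacing the entries of $u$ by $0$ one at a time gives
$$
|\mathbb Ef(u)-f(0)|\le\frac{a^2}2\sum_{e\in F}\sup|\partial_e^2f|.
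$$
Using this in $u$ and then in $u'$,
$$
|\mathbb Eg|\le\frac{a^4}4\sum_{e,e'\in F}\sup|\partial_e^2\partial_{e'}^2\Psi|\le Cba^4 .
$$
The bounded differences inequality now gives
$$
1+\chi^2\le\exp(Cn^2ba^4)\le\exp(Cn^2\epsilon^2/b).
$$
Hence $n^*\ge c\sqrt b/\epsilon$.

**Step 2: The logarithmic term.** Put coupling $\beta$ on a spanning tree and set all other parameters to $0$. The alternatives lower the coupling of one uniformly chosen tree edge by $C_3\epsilon$. By the formula for a Markov chain on a tree [1], [5], this lowers $\mathrm{SI}$ by at least $3\epsilon$ for a suitable $C_3$.

The products $X_uX_v$ over tree edges are independent. Under the original model, the likelihood ratios of distinct alternatives are therefore independent. For $n\le c(\ln m)/\epsilon^2$,
$$
\chi^2\le\frac{(1+C\epsilon^2)^n-1}{m-1}\le\frac{m^{1/4}-1}{m-1}\le\frac14 .
$$
Hence $n^*\ge c(\ln m)/\epsilon^2$. ∎

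## VI. Estimating Shared Information above the Threshold

**Theorem 7.**

*(i) For every $\beta>0$, every connected $\mathcal G$ with degrees at most $\Delta$, and $0<\epsilon\le1$,*
$$
n^*(\mathcal G,\beta,\epsilon)\le \frac{Cm\ln m}{\epsilon^2}.
$$

*(ii) If $(\Delta-1)\tanh\beta>1$, there are $\epsilon_1=\epsilon_1(\Delta,\beta)>0$ and connected graphs $\mathcal G_m$ on $m$ vertices, with degrees at most $\Delta$, such that*
$$
n^*(\mathcal G_m,\beta,\epsilon_1)\ge m^{1-o(1)}\quad\text{as }m\to\infty .
$$

### A. An estimator for every temperature

*Proof of Theorem 7(i).* Take $n=\lceil C_4m(\ln m)/\epsilon^2\rceil$ with $C_4$ large. Let
$$
\imath_\pi(x)=\ln\frac{P_\theta(x)}{\prod_uP_\theta(x_{\pi_u})},
$$
and let $\bar\imath_\pi$ be its average over the samples.

**Step 1: Estimating $\bar\imath_\pi$.** We use a standard universal code. Let $Q$ be the uniform mixture of the laws $P_{\theta'}^n$ over an $\ell_\infty$-net of $\Theta$ of radius $1/(n|\mathcal M\cup\mathcal E|)$. Then $Q\ge e^{-Cm\ln(nm)}P_\theta^n$ pointwise, and this inequality passes to all marginals.

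By Markov's inequality, with probability at least $0.99$,
$$
Q(X_A^n)\le100\cdot2^mP_\theta^n(X_A^n)\quad\text{for all }A\subseteq\mathcal M.
$$
On this event,
$$
\hat T_\pi:=\frac1n\ln\frac{Q(X_{\mathcal M}^n)}{\prod_uQ(X^n_{\pi_u})}
$$
is within $(|\pi|+1)Cm\ln(nm)/n\le(|\pi|-1)\epsilon$ of $\bar\imath_\pi$, for all $\pi$. Form $\widehat{\mathrm{SI}}$ from these values as in (1).

**Step 2: Concentration of $\bar\imath_\pi$.** Write $R=W_1(\pi)$. Deleting couplings of total magnitude $w$ changes every log-probability by at most $2w$. Delete $\partial\pi$ in the numerator of $\imath_\pi$, and the boundary of $\pi_u$ in the $u$th factor of its denominator. This shows that $|\imath_\pi|\le6R$. In particular, $\mathrm{SI}\le6\lambda_1$.

Let $\psi(z)=e^{-z}-1+z$, so that $\mathbb E\psi(\imath_\pi)=T_\pi$. For $z\le6R$ and $0\le t\le1$,
$$
z^2\le(2+6R)\psi(z),\qquad\psi(tz)\le t^2(1+3R)\psi(z).
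$$
For $z<0$ these follow from the power series of $\psi$. For $z\ge0$ they follow from $z^2/(2+z)\le\psi(z)\le z^2/2$.

The first inequality gives $\operatorname{Var}\imath_\pi\le CmT_\pi$. By Chebyshev's inequality, a fixed optimal partition has $\bar\imath_\pi/(|\pi|-1)\le\mathrm{SI}+\epsilon$ with probability at least $0.99$.

The second gives $\ln\mathbb Ee^{-t\imath_\pi}\le-tT_\pi+t^2(1+3R)T_\pi$. Hence, for $0<s\le1$,
$$
P\big(\bar\imath_\pi\le(1-s)T_\pi\big)\le\exp\Big(-\frac{ns^2T_\pi}{4+12R}\Big).\tag{3}
$$
If $\mathrm{SI}<\epsilon$, clipping at $0$ already controls underestimation. Otherwise take $s=\epsilon/\mathrm{SI}$. When $R\ge1$, use $T_\pi\ge cR^2/m$, which follows from Lemma 2 and the Cauchy–Schwarz inequality. When $R<1$, use $T_\pi\ge\mathrm{SI}$. Since $\mathrm{SI}\le\min\{6\lambda_1,1\}$, both cases give
$$
\frac{s^2T_\pi}{4+12R}\ge\frac{c\,\epsilon^2}{m}\cdot\frac R{\lambda_1}.
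$$
So (3) is at most $m^{-20R/\lambda_1}$. By Lemma 1, except with probability $1/800$, every partition has $\bar\imath_\pi/(|\pi|-1)\ge\mathrm{SI}-\epsilon$.

The total error is at most $2\epsilon$ with probability at least $0.9$. Rescaling $\epsilon$ completes the proof. ∎

### B. Converse

Let $N=2^d$. For $i,a\in\{0,1\}^d$, put $H_i(a)=(-1)^{\langle i,a\rangle}$. For $0<\rho<1$, define the *noisy Hadamard pmf* $P_H$ as follows: choose $J$ uniformly in $\{0,1\}^d$, and then choose independent signs $Y_a$ with means $\rho H_J(a)$.

**Lemma 8.** *Let $(\Delta-1)\tau>1$. There is $\rho=\rho(\Delta,\beta)$ with the following property. For every large $N=2^d$, there is an Ising model on a connected graph with at most $N(\ln N)^C$ vertices and degrees at most $\Delta$, with parameters in $[-\beta,\beta]$ and all couplings at least $c$ in magnitude, that has $N$ leaves whose joint pmf is within $O(N^{-3})$ of $P_H$ in total variation.*

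*Proof.* See Appendix B. ∎

**Lemma 9.** *There are $v>0$, $\mu$ and $z_0\ne z_1$, with $(v,\mu,z_0,z_1)$ arbitrarily close to $(0,0,1,1)$, such that for every $L$ there are finitely supported pmfs $\nu_0,\nu_1$ of a real rv $U$ satisfying*
$$
\mathbb E_\omega\big(U,\ U^2,\ e^U,\ Ue^U\big)=(0,\ v,\ z_\omega,\ \mu z_\omega),\qquad\omega=0,1,\tag{4}
$$
$$
\mathbb E_0\big[U^j(e^U/z_0)^l\big]=\mathbb E_1\big[U^j(e^U/z_1)^l\big],\qquad0\le j,l\le L.\tag{5}
$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 7(ii).* Take two copies of the model in Lemma 8, on vertex sets $A$ and $B$, with leaf spins $Y$ and $Y'$. Join the leaves carrying $Y_a$ and $Y'_a$ by an edge with coupling $t_a$. Only $t=(t_a)$ will be unknown.

Given $m$, use the largest $N$ for which the construction fits, so that $N=m^{1-o(1)}$. Use up the remaining vertices in a path with couplings $\beta$ and zero fields, attached at one of these former leaves in $A$. This does not change the law of the other spins. The resulting graph is $\mathcal G_m$.

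Any partition other than $(A,B)$ cuts at least $\max\{1,|\pi|-2\}$ edges inside $A$ or $B$. By Lemma 2, it has $T_\pi/(|\pi|-1)\ge c_0$. The Markov property gives $I(X_A\wedge X_B)=I(Y\wedge Y')$. Therefore
$$
\mathrm{SI}=I(Y\wedge Y')\quad\text{whenever }I(Y\wedge Y')\le c_0.\tag{6}
$$

Put $r=\rho^2$ and $V=(1-r^2)v/r^2$. Fix the numbers in Lemma 9 so that
$$
I_\omega:=\mu+V/2-\ln z_\omega<c_0,\qquad \omega=0,1,
$$
and set $\epsilon_1=|I_0-I_1|/3>0$.

Fix $0<\alpha<1$, let $n=\lfloor N^\alpha\rfloor$, and choose $L$ with $(L+1)(1-\alpha)>2$. We show that $n$ samples do not suffice when $N$ is large. Since $\epsilon_1$ and $\mathcal G_m$ do not depend on $\alpha$, this proves the claim. Asymptotic terms below may depend on $L$.

**Step 1: Two priors.** Under hypothesis $\omega$, draw $U_i$, $i\in\{0,1\}^d$, independently from $\nu_\omega$, and define $t$ by
$$
h=\frac1N\sum_iU_iH_i,\qquad r\tanh t_a=\tanh h_a .
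$$
Then $\langle h,H_i\rangle=U_i$ and $\|h\|^2=N^{-1}\sum_iU_i^2$.

With probability $1-o(1)$, we have $\|h\|_\infty\le N^{-1/3}$ and the empirical pmf of the $U_i$ is within $o(1)$ of $\nu_\omega$. We work on this event, and set $t=0$ outside it. On the event, $t_a=h_a/r+O(|h_a|^3)$ and $\sum_a|h_a|^3=o(1)$. In particular, $|t_a|\le\beta$.

Let $P$ be the law of $(Y,Y')$. It is obtained from the law at $t=0$ by reweighting with $e^{\langle t,Z\rangle}$, where $Z_a=Y_aY'_a$. Let $\bar P$ be the same reweighting of $P_H\times P_H$, and let $\Lambda$ be its normalizer.

Under $P_H\times P_H$, let $S=J\oplus J'$ be the sum of the two hidden words. Given $S=i$, the $Z_a$ are independent with means $rH_i(a)$. Expanding the logarithm of their moment generating function to second order,
$$
\Lambda=\frac1N\sum_ie^{U_i+V/2+o(1)}=z_\omega e^{V/2}+o(1).\tag{7}
$$

For each fixed sign vector $\zeta$, Parseval's identity shows that $\langle h,\zeta\rangle$ is a linear combination of the $U_i$ whose coefficient vector has norm $1$. Hoeffding's lemma thus bounds the prior expectation of $e^{\langle t,\zeta\rangle}$ by $O(1)$. By Lemma 8 and (7), the prior expectation of $\|P-\bar P\|_1$ is $O(N^{-3})$. Hence, with probability $1-o(1)$,
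$$
\|P-\bar P\|_1\le N^{-2}.\tag{8}
$$

**Step 2: Shared information separates the priors.** Under $\bar P$,
$$
I(Y\wedge Y')=D(\bar P\|P_H\times P_H)-2D(\bar P_Y\|P_H).
$$
Given $S=i$, the mean of $\langle t,Z\rangle$ under $\bar P$ is $U_i+V+o(1)$. By (4) and (7), the first divergence is
$$
\mu+V-\ln\Lambda+o(1)=I_\omega+o(1).
$$

For the second divergence, let $Y,Y',Y''$ be independent with law $P_H$. Then
$$
1+\chi^2(\bar P_Y\|P_H)=\Lambda^{-2}\,\mathbb E\exp\sum_at_aY_a(Y'_a+Y''_a).
$$
Condition on the three hidden words, and put $i=J\oplus J'$ and $j=J\oplus J''$; these are independent and uniform. The logarithm of the conditional expectation is
$$
U_i+U_j+V+(r-r^2)\sum_at_a^2H_{i\oplus j}(a)+o(1).
$$
The last sum is bounded. By Parseval's identity, its mean square is $\sum_at_a^4=o(1)$. The expectation is therefore $\Lambda^2+o(1)$, and so $D(\bar P_Y\|P_H)=o(1)$.

By (8), entropies on the $2N$ leaves differ by $o(1)$ between $P$ and $\bar P$. Together with (6), this shows that $\mathrm{SI}\to I_\omega$ in probability under hypothesis $\omega$.

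**Step 3: Reduction to independent observations.** The conditional law of the other spins given $(Y,Y')$ does not depend on $t$. Under $\bar P$, neither does the law of $(Y,Y')$ given $Z$. By (8), it suffices to show that $n$ copies of $(S,Z)$ under $\bar P$ cannot distinguish the hypotheses.

Under $\bar P$, the probability that $S=i$ is proportional to $\prod_a(1+H_i(a)\tanh h_a)$, and hence exactly proportional to $e^{U_i}$. Given $S=i$, the $Z_a$ are independent. With $s=H_i(a)$, the mean of $Z_a$ is
$$
\frac{\tanh t_a+rs}{1+rs\tanh t_a}=s\Big[\frac{r^{-1}+r}2-\frac{r^{-1}-r}2\,e^{-2sh_a}\Big].\tag{9}
$$

Suppose that we observe a Gaussian rv $g_a$ with mean $h_a$ and standard deviation $\sigma=1/\ln N$. Replacing $e^{-2sh_a}$ by $e^{-2sg_a-2\sigma^2}$ gives an unbiased estimate of (9). This estimate lies in $[-1,1]$ unless $|g_a-h_a|\ge c$. Clipping it to $[-1,1]$ therefore changes its mean by $O(e^{-c\ln^2N})$. Drawing a sign with the clipped mean simulates $Z_a$ to that accuracy.

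Thus all $n$ copies of $(S,Z)$ can be simulated, up to total variation $o(1)$, from $n$ copies of $S$ and $n$ independent Gaussian vectors $g$. The average of those vectors is a sufficient statistic for $h$. Its Hadamard transform, after scaling, consists of independent rvs
$$
G_i\sim\mathrm N(\delta U_i,1),\qquad\delta=\sqrt{n/N}\,\ln N .
$$

The copies of $S$ can be simulated from independent counts
$$
N_i\sim\mathrm{Poisson}(\kappa e^{U_i}/z_\omega),\qquad\kappa=2n/N.
$$
Indeed, the counts total at least $n$ with probability $1-o(1)$, and listing the counted symbols in random order gives i.i.d. copies of $S$. None of these simulations uses knowledge of $\omega$.

**Step 4: The observations do not separate the priors.** Under either hypothesis, the pairs $(N_i,G_i)$ are i.i.d. The map
$$
(x,y)\mapsto\mathrm{Poisson}(x)\times\mathrm N(y,1)
$$
is smooth from $[0,1]\times[-1,1]$ into $L^1$. Expand it at $(0,0)$ to total degree $L$. By (5), the polynomial terms have equal averages under the two hypotheses.

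The two laws of a single pair therefore differ by $O((\kappa+\delta)^{L+1})$ in total variation. The laws of all $N$ pairs differ by $O(N(\kappa+\delta)^{L+1})$, which is $o(1)$ by the choice of $L$.

By Step 2, an estimator with accuracy $\epsilon_1$ would force this distance to be at least $1/3-o(1)$. Hence no such estimator exists. ∎

**Corollary 10** (Phase transition). *Fix $\Delta\ge3$, $\beta>0$ and a sufficiently small $\epsilon>0$. Let $n^*_m$ be the maximum of $n^*(\mathcal G,\beta,\epsilon)$ over connected graphs with $m$ vertices and degrees at most $\Delta$. Then*
$$
\lim_{m\to\infty}\frac{\ln n_m^*}{\ln m}=\begin{cases}1/2,&(\Delta-1)\tanh\beta<1,\\[2pt]1,&(\Delta-1)\tanh\beta>1.\end{cases}
$$

*Proof.* Every such graph has $b\le\Delta m/2$. A ladder, with a pendant vertex at a corner if $m$ is odd, has $b\ge\lfloor m/2\rfloor$. Apply Theorems 5 and 7. ∎

## VII. Closing Remarks

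Below the threshold, Theorem 5 identifies what makes estimation inexpensive on a tree: every bond is a single edge. Treewidth is not the relevant quantity, since a ladder has treewidth $2$ and already requires order $\sqrt m$ samples.

The estimator (1) looks only at a vertex together with its neighbors. It can therefore be run in the bandit framework of [5] if $\Delta+1$ arms may be pulled together. Sampling each neighborhood separately multiplies the number of observations by $m$, and Lemma 6 then holds by independence.

Several questions remain. We have not removed the factor $\sqrt{\ln m}$ in Theorem 5, or treated the critical case $(\Delta-1)\tanh\beta=1$. Above the threshold, our converse uses specially constructed graphs, so the exponent for the square grid at low temperature is not determined. We make no claim that either estimator runs in polynomial time. Finally, the location of a corresponding threshold for larger alphabets is open.

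## Appendix A: Proof of Lemma 3

We expand covariances along self-avoiding paths, following the idea of [11] and the recursive coupling of [22]. An induction on the order of differentiation then controls higher derivatives.

Consider smooth functions $f(\theta,y)$ on $\Theta\times[-1,1]^m$. Define
$$
|f|_0=\sup|f|,\qquad|f|_{q+1}=|f|_0+\sum_z|\partial_zf|_q,
$$
where $z$ runs over all coordinates of $(\theta,y)$. Only $q\le3$ is needed. Leibniz's rule gives $|fg|_q\le C|f|_q|g|_q$. It also shows that if $|a_j|_0\le\tau$ and $|a_j|_q\le C$ for all $j$, then
$$
|a_1\cdots a_\ell|_q\le C(\ell+1)^q\tau^\ell,\tag{10}
$$
because at most $q$ factors are differentiated.

A *cavity model* consists of a set $U\subseteq\mathcal M$ of free vertices and a boundary value $s_{vw}$ for each edge with $v\notin U$ and $w\in U$. Each boundary value is either a constant in $\{-1,0,1\}$ or the variable $y_v$. The model is the Ising model on $U$ with the inherited couplings and with fields $\theta_w+\sum_{v\notin U}\theta_{vw}s_{vw}$. Write $\langle f\rangle$ for the expectation of $f$ when $y_U$ is replaced by the random spins.

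**Step 1: A path expansion.** For a free vertex $v$, let
$$
D_vf=\langle f\mid X_v=1\rangle-\langle f\mid X_v=-1\rangle .
$$
Then $\operatorname{Cov}(X_v,f)=\frac12(1-\langle X_v\rangle^2)D_vf$.

Conditioning on $X_v=\pm1$ gives cavity models $\langle\cdot\rangle_\pm$ on $U\setminus\{v\}$. Let $f^\pm$ be $f$ with $y_v=\pm1$. Then
$$
D_vf=\langle f^+-f^-\rangle_++\big(\langle f^-\rangle_+-\langle f^-\rangle_-\big).
$$
In the last difference, switch the boundary values $s_{vw}$ from $-1$ to $1$ one at a time. A switch affects only the field at $w$, and so leaves the conditional laws given $X_w$ unchanged. It contributes $a_wD_wf^-$, where $a_w$ is the change in $P(X_w=1)$:
$$
a_w=\frac{(1-M^2)\tanh\theta_{vw}}{1-M^2\tanh^2\theta_{vw}},\qquad|a_w|\le\tau .
$$
Here $M=\langle X_w\rangle$ and $D_w$ are evaluated in the intermediate cavity model with $s_{vw}=0$.

Iterating gives
$$
D_vf=\sum_\gamma a_{\gamma,1}\cdots a_{\gamma,|\gamma|}\,\langle f_\gamma\rangle_\gamma .\tag{11}
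$$
The sum is over self-avoiding paths in $U$ starting at $v$, including the path of length $0$. Each $\langle\cdot\rangle_\gamma$ is a cavity model. If $\gamma$ ends at $u$, then $f_\gamma$ is the difference between the values of $f$ at $y_u=1$ and $y_u=-1$, with the earlier coordinates on the path set to $-1$. In particular, $|f_\gamma|_q\le2|\partial_{y_u}f|_q$.

Define
$$
\Gamma(v,u)=\sum_{\gamma:\,v\to u}(|\gamma|+1)^3\tau^{|\gamma|},
$$
summing over self-avoiding paths in $\mathcal G$. This matrix is symmetric. At most $\Delta(\Delta-1)^{\ell-1}$ paths of length $\ell\ge1$ start at a given vertex, so its row sums are at most $C$. This is the only use of $(\Delta-1)\tau<1$.

**Step 2: Induction.** We claim that in every cavity model,
$$
|\langle f\rangle|_q\le C|f|_q,\tag{12}
$$
$$
|\operatorname{Cov}(\phi_i,f)|_q\le C\sum_{v\in i}\sum_u\Gamma(v,u)\,|\partial_{y_u}f|_q .\tag{13}
$$
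In (13), $i$ is a free vertex or an edge between free vertices, regarded as a set of vertices.

For $q=0$, (12) is immediate. Suppose that (12) holds at order $q$. Then all means of spins have bounded $|\cdot|_q$. So do the coefficients $a_w$, since they are a fixed smooth function of $(M,\theta_{vw})\in[-1,1]\times[-\beta,\beta]$. Now (10) and (11) give (13) when $i$ is a vertex. The case of an edge follows from
$$
\begin{aligned}
\operatorname{Cov}(X_uX_v,f)={}&\sum_{s=\pm1}s\,P(X_u=s)\operatorname{Cov}(X_v,f\mid X_u=s)\\
&+\tfrac12\big(\langle X_v\mid X_u=1\rangle+\langle X_v\mid X_u=-1\rangle\big)\operatorname{Cov}(X_u,f).
\end{aligned}
$$

Next, let $\mathcal H$ be the exponent of the cavity model's unnormalized weight. For every coordinate $z$ other than a free spin,
$$
\partial_z\langle f\rangle=\langle\partial_zf\rangle+\operatorname{Cov}(\partial_z\mathcal H,f).
$$
Each $\partial_z\mathcal H$ is a sum of at most $\Delta$ terms, each a constant or a coordinate times some $\phi_i$. Each $\phi_i$ occurs for at most $2\Delta+1$ coordinates $z$. Sum over $z$, and use (12), (13) and the bounded column sums of $\Gamma$. This proves (12) at order $q+1$.

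**Step 3: Proof of (i).** Since $\partial_i\Psi=\langle\phi_i\rangle$ with all vertices free, the claim for $\Psi$ follows from (12).

For $A\subseteq\mathcal M$, put
$$
\Psi_A(\theta,y)=\ln\sum_{x_{A^c}}\exp\langle\theta,\phi(y_A,x_{A^c})\rangle .
$$
Then $\ln P_\theta(x_A)=\Psi_A(\theta,x)-\Psi(\theta)$. Because $\mathbb E\,\partial_i\ln P_\theta(X_A)=0$,
$$
\partial_iT_\pi=\operatorname{Cov}(\phi_i,f_\pi),\qquad f_\pi=\Psi_{\mathcal M}-\sum_u\Psi_{\pi_u}.
$$
For $v\in A$, we have $\partial_{y_v}\Psi_A=\theta_v+\sum_w\theta_{vw}\langle y_w\rangle$, evaluated in the cavity model on $A^c$ with boundary values $y$. By (12), this has bounded $|\cdot|_3$. For $v\notin A$ the derivative is $0$.

Each vertex lies in exactly one atom, so $|\partial_{y_v}f_\pi|_3\le C$, whatever the number of atoms. By (13), $|\partial_iT_\pi|_3\le C$.

**Step 4: Proof of (ii).** Reveal the spins one at a time, as in [23]. By (11), the martingale increment of $g$ at $v$ has range at most $(\Gamma d)_v$. Hoeffding's lemma gives
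$$
\ln\mathbb Ee^{g-\mathbb Eg}\le\tfrac18\|\Gamma d\|^2\le C\|d\|^2 .
$$
∎

## Appendix B: Proof of Lemma 8

Let
$$
Q_\rho^k(\sigma)=\frac12\sum_{s=\pm1}\prod_{j=1}^k\frac{1+\rho s\sigma_j}2
$$
be the pmf of $k$ independent noisy copies of a uniform hidden spin $s$. We use the following published result.

**Gadget theorem** ([14], [15], building on [12]). *If $(\Delta-1)\tau>1$, there is $\rho_0\in(0,1)$ with the following property. For all $k$ and $\delta_0\in(0,1)$, there is a zero-field Ising model with all couplings $\beta$, degrees at most $\Delta$ and size polynomial in $k/\delta_0$, that has $k$ vertices of degree at most $\Delta-1$, called ports, whose joint pmf is pointwise within a factor $1\pm\delta_0$ of $Q^k_{\rho_0}$.*

The references state this for the antiferromagnetic model on a bipartite graph, conditionally on each of two phases. Reversing the spins on one side gives positive couplings. Averaging over a global reversal gives the form above.

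Fix a small constant $\delta_0$. Any two ports are then correlated, so all ports lie in one component. We discard the other components.

**Step 1: Making the error exponentially small.** Put $\rho=\tau\rho_0/2$. For all $k$ and $0<\delta<1/2$, we construct a connected zero-field model of size polynomial in $k+\ln(1/\delta)$, with couplings in $[c,\beta]$, that has $k$ leaves whose pmf is within a factor $1\pm\delta$ of $Q_\rho^k$.

Let $\ell=\lceil C_5(k+\ln(1/\delta))\rceil$. Arrange $k\ell$ gadgets in a row, each with $2\ell+1$ ports. Join consecutive gadgets by $\ell$ edges of coupling $\beta$, using each port at most once. In every $\ell$th gadget, mark one unused port as an output.

Sum out all spins other than the outputs and the ends of the joining edges. Gadget $g$ then contributes a factor proportional to
$$
w_g(\sigma)\sum_{s_g=\pm1}\prod_j(1+\rho_0s_g\sigma_j),
$$
where $w_g$ is an even function with values in $[1-\delta_0,1+\delta_0]$. Regard the $s_g$ as additional spins.

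Reversing everything to the right of gadget $g$ exchanges the events $s_g\ne s_{g+1}$ and $s_g=s_{g+1}$. Sum over the $2\ell$ spins on the edges joining these two gadgets, with all other spins fixed. This gives
$$
P(s_g\ne s_{g+1})\le\Big(\frac{1+\delta_0}{1-\delta_0}\Big)^2\Big(\frac{1-\tau\rho_0^2}{1+\tau\rho_0^2}\Big)^{\ell}.
$$
So all the $s_g$ agree, except with probability $Ck\ell e^{-c\ell}$.

Condition on all of them being $1$. Let $B_g$ consist of the output of gadget $g$, if any, and the spins on the edges joining gadgets $g$ and $g+1$. The law of $(B_g)$ is a product measure reweighted by $\prod_gw_g(B_{g-1},B_g)$. It is a Markov chain in which, at each step, any two transition pmfs overlap in mass at least $(1-\delta_0)/(1+\delta_0)\ge1/2$. Hence the outputs are within $k2^{-\ell}$ of independent in total variation.

Each output enters only one factor $w_g$, so its mean is at least $\rho_0/2$ when $\delta_0$ is small. Attach a new leaf to each output, with a coupling in $[c,\beta]$ chosen to make the leaf's conditional mean exactly $\rho$. The case in which all $s_g=-1$ is symmetric.

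The leaves are thus within $Ck\ell e^{-c\ell}$ of $Q_\rho^k$ in total variation. Every value of $Q^k_\rho$ is at least $((1-\rho)/2)^k$. For $C_5$ large, the pointwise bound follows. We call this model a *module*.

**Step 2: Encoding.** Identify $\{0,1\}^d$ with $\{0,\ldots,N-1\}$. For $a\ge1$, let $a'$ be $a$ with its leading binary digit removed. On bits $p_0$ and $(p_a,y_a,w_a)_{1\le a<N}$, consider the quadratic function
$$
\Phi=p_0^2+\sum_{a\ge1}(p_{a'}+y_a-p_a-2w_a)^2+\sum_{\substack{a\ge1\\ a\text{ not a power of }2}}(y_a-y_{a-1})^2 .
$$
For each input word $J=(y_1,y_2,y_4,\ldots,y_{N/2})$, exactly one assignment has $\Phi=0$. In that assignment, $(-1)^{p_a}=H_J(a)$ for all $a$.

Give each assignment weight $N^{-5\Phi}$. Sum out the bits in the reverse of the order in which they are computed. For each input, the assignments with $\Phi>0$ have total weight at most
$$
(1+3N^{-5})^{2N}-1=O(N^{-4}).
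$$
In spin variables, these weights define an Ising model on a connected graph with fewer than $3N$ vertices. Its couplings are at least $1$ in magnitude. At each vertex, the magnitudes of the field and the incident couplings sum to $O(\ln^2N)$.

**Step 3: Simulation.** Replace each spin of this model by a module with $k=\lceil C\ln^2N\rceil$ leaves and $\delta=N^{-5}$.

Suppose first that the leaves of each module have exactly the pmf $Q_\rho^k$, with hidden spin $s$. A field $\vartheta$ on a leaf contributes a factor proportional to $1+\rho s\tanh\vartheta$. An edge of coupling $\vartheta$ between leaves of two modules contributes a factor proportional to $1+\rho^2ss'\tanh\vartheta$.

Using each leaf at most once, we can therefore reproduce every field and coupling of Step 2 exactly on the hidden spins. To do so, split each one into as few equal parts as the constraint $|\vartheta|\le\beta$ allows. The new edges then have $|\vartheta|\ge c$.

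Let $Y_a$ be an unused leaf of the module for $p_a$. By Step 2, the law of $Y$ is within $O(N^{-4})$ of $P_H$. Passing to the actual modules changes each probability on the leaves by a factor $1+O(N\delta)$. The graph is connected and has at most $N(\ln N)^C$ vertices. ∎

## Appendix C: Proof of Lemma 9

Let $f(u)=(1,u,u^2,e^u,ue^u)$. A nonzero linear combination of these five functions has at most four real zeros, by Rolle's theorem applied three times. The vectors $f(u)$ at the five points $0,\pm s,\pm2s$ therefore form a basis of $\mathbb R^5$.

Let $(1,0,v,z_0,\mu z_0)$ be their average. Choose $z_1\ne z_0$ so close to $z_0$ that $(1,0,v,z_1,\mu z_1)$ also has positive coordinates in this basis. Taking $s$ small makes $(v,\mu,z_0,z_1)$ as close to $(0,0,1,1)$ as desired. These choices do not depend on $L$.

Let $\mathcal K_\omega$ be the nonempty convex set of finitely supported pmfs satisfying (4). Conditions (4) already give (5) for
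$$
(j,l)\in\{(0,0),(1,0),(2,0),(0,1),(1,1)\}.
$$
Suppose that the remaining moments cannot be matched. Then the images of $\mathcal K_0$ and $\mathcal K_1$ under their respective moment maps are disjoint convex sets. By separation, there are coefficients $a_{jl}$, indexed by the remaining pairs and not all zero, such that the functions
$$
g_\omega(u)=\sum a_{jl}\,u^j(e^u/z_\omega)^l
$$
satisfy
$$
\sup_{\mathcal K_0}\mathbb Eg_0\le\inf_{\mathcal K_1}\mathbb Eg_1 .
$$
In particular, both sides are finite.

If some $a_{jl}$ with $l\ge1$ is nonzero, let $u\to+\infty$. Otherwise $g_0=g_1$ is a polynomial of degree at least $3$, and we let $u\to-\infty$. In either case, $g_\omega(u)/\|f(u)\|$ tends to $+\infty$ or to $-\infty$, with the same sign for $\omega=0$ and $\omega=1$.

For a small fixed $t>0$, place mass $t/\|f(u)\|$ at $u$. This changes the integral of $f$ by a vector of norm $t$. We can adjust the five original weights, keeping them positive, to restore (4) and total mass $1$. The resulting pmfs lie in $\mathcal K_\omega$, and along them $\mathbb Eg_\omega$ tends to that same infinite limit. Hence either the supremum above is $+\infty$ or the infimum is $-\infty$, a contradiction. ∎
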